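# Fair Classification with Noisy Protected Attributes: The Exact Price of Unbounded VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Celis, Huang, Keswani, and Vishnoi showed that random flips in the protected attributes of a dataset cost nothing in risk and almost nothing in fairness, provided that the VC-dimension of the classifier family is small relative to the dataset. We determine what remains of this guarantee when the family is arbitrary. For a binary attribute, we give an exact formula for the best fairness ratio that can be guaranteed at optimal risk, for both linear and linear-fractional metrics. This ratio is positive at all flipping rates below 1/2. We attain it without uniform convergence over the family, and a random-coding construction shows that it cannot be exceeded. For non-binary attributes, we determine its order for three standard metrics.

## 1 Introduction

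A fair classifier is usually obtained by minimizing risk subject to a constraint: the performance of the worst-off group must be at least $\tau$ times that of the best-off group. Imposing this constraint requires the protected attributes, which are often misreported or imputed.

Celis, Huang, Keswani, and Vishnoi [2] study a fixed dataset of $N$ samples whose attributes, taking $p$ values, are flipped according to a known matrix $H$. They assume that the optimal fair classifier $f^\star$ has performance mass at least $\lambda$ in every group. Their denoised program returns a classifier with risk at most that of $f^\star$ and true fairness at least $\tau-3\delta$, with failure probability

$$O\Big(p\exp\Big(-\frac{\lambda^2\delta^2N}{60000M^2}+t\ln\frac{50M}{\lambda\delta}\Big)\Big).$$

Here $M$ is a norm of $H^{-1}$ and $t$ is the VC-dimension of the family.

This bound is empty when $t$ is comparable to $N$, as it is for overparameterized models. The program itself then fails: it can fit the flips and return a classifier of fairness zero (Appendix A). However, the guarantee concerns the given dataset, so the usual obstacles to generalization do not apply. We therefore ask: *how much fairness can be guaranteed, at optimal risk, with no restriction on the family?*

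### 1.1 Our contributions

Let $\tau_{\rm opt}$ denote the answer (Problem 1).

1. **A guarantee for every family.** We define a threshold $\tau_\Phi>0$ by an explicit finite-dimensional minimization. For any number of groups, our algorithm attains optimal risk and fairness $\tau_\Phi-\delta$. Its failure probability is exponentially small in $N$ and does not depend on the family (Theorem 3.2).

2. **An exactly matching lower bound.** For a binary attribute with positive flipping rates, $\tau_{\rm opt}=\tau_\Phi$. Above this value, the worst-case success probability of every algorithm can be made arbitrarily small (Theorem 3.3).

3. **Explicit values.** For the statistical rate with two groups flipped at rate $\eta$,
$$\tau_{\rm opt}=(1+o(1))\,\frac{\tau\lambda}{\lambda+\kappa}\quad\text{as }\lambda\to0,\qquad \kappa:=\frac{\eta(1-\eta)}{1-3\eta(1-\eta)}.$$
For fixed $\tau$ and any fixed $H$ with positive entries, $\tau_{\rm opt}$ has the following order (Theorem 3.4).

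| Metric | $p=2$ | $p\ge3$ |
|---|---|---|
| Statistical rate, false positive rate | $\Theta(\lambda)$ | $\Theta(\lambda^{3/2})$ |
| False discovery rate | $\Theta(\lambda^2)$ | $\Theta(\lambda^2)$ |

A single bound in [2] covers both non-binary attributes and linear-fractional metrics. The table shows that, for unrestricted families, each is polynomially harder than the binary linear case.

### 1.2 Techniques

The threshold comes from a simple experiment. Pool the members of one group that $f^\star$ accepts with the members of another group that it rejects. Then redraw each attribute from its posterior given the noisy value. This misplaces a certain mass $\Phi$, which we show is exactly the cost of the noise in the binary case.

For the algorithm, we add a little more noise to the attributes. Conditioned on this noisier copy, the original observations still give an unbiased estimate of every true attribute. So we can audit any classifier computed from the copy, and use failed audits to improve a soft imputation of the attributes. The key step is a pointwise inequality showing that a calibrated imputation misplaces at most $\Phi$ of the mass of $f^\star$.

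For the lower bound, the attributes in the pool form a random codeword, and the family has one classifier per codeword. The rate of the code is just above the rate at which decoding fails. The code is then too large to help in denoising, but too small to contain a classifier better than a posterior sample.

### 1.3 Related work

**Noise-tolerant fair classification.** Besides [2], stochastic attribute noise is treated in [1, 12, 15]. Mozannar et al. [14] obtain a fairness bound that does not depend on the family, by post-processing. Their output lies outside the family, and their risk bound still depends on its complexity. In contrast, our output belongs to the family and has optimal risk.

**Adversarial perturbations.** Celis, Mehrotra, and Vishnoi [3] let an adversary change an $\eta$-fraction of the attributes. For $\eta<\lambda/2$ they bound the fairness violation by about $8\eta\tau/(\lambda-2\eta)$, and they prove nearly matching lower bounds in that model. On a fixed dataset, their stability argument needs no VC bound, but it gives nothing once $\eta$ exceeds $\lambda$. We know of no earlier guarantee for arbitrary families in that range, and no earlier exact value in any range.

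**Sources of our tools.** Adding noise to reserve information for later inference is *data fission* [13]. Our update rule and its potential argument come from multicalibration [11], and the union bound over transcripts comes from adaptive data analysis [9]. Diana et al. [7] train attribute proxies that are accurate on a whole family, using true attributes. Our imputation has to be accurate on only one classifier.

The quantity $\Phi$ has the form of the Cover–Hart nearest-neighbor error [5]. That codes near the mutual-information rate behave like posterior samplers is familiar from channel resolvability [10] and compression-based denoising [8].

## 2 The model

Let $S=\{(x_a,z_a,y_a)\}_{a\in[N]}$ have features $x_a\in\mathcal X$, protected attributes $z_a\in[p]$, and labels $y_a\in\{0,1\}$. Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$. We write $f_a=f(x_a)$ and $\mathbb E_a=\frac1N\sum_a$. The risk is $L(f)=\mathbb E_a\,\ell(f_a,x_a,y_a)$ for an arbitrary loss $\ell$.

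**Definition 2.1 (Tables and fairness metrics; cf. [4]).** A *table* $T$ is a probability distribution on the cells $(y,b,i)\in\{0,1\}^2\times[p]$. The table of a classifier is
$$T(f)_{ybi}=\mathbb E_a\mathbf 1[y_a=y,\ f_a=b,\ z_a=i].$$
A metric is given by sets $\emptyset\ne U\subseteq W\subseteq\{0,1\}^2$, through
$$u_i(T)=\sum_{(y,b)\in U}T_{ybi},\qquad w_i(T)=\sum_{(y,b)\in W}T_{ybi},\qquad q_i=\frac{u_i}{w_i},\qquad \Omega(T)=\frac{\min_iq_i}{\max_iq_i}.$$
If $u_i=0$, we set $q_i=0$ and $\Omega=0$. We use the same formulas for any nonnegative array.

This covers every linear or linear-fractional metric whose events are determined by the label and the prediction. In particular:

- The *statistical rate* has $U=\{b=1\}$ and $W=\{0,1\}^2$.
- The *false positive rate* has $U=\{(0,1)\}$ and $W=\{y=0\}$.
- The *false discovery rate* has $U=\{(0,1)\}$ and $W=\{b=1\}$.

For $\tau\in(0,1]$, the target program is
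$$\min_{f\in\mathcal F}L(f)\quad\text{s.t.}\quad\Omega(T(f))\ge\tau.\tag{TargetFair}$$

**Definition 2.2 (Flipping noise [2]).** Let $H$ be a $p\times p$ stochastic matrix with $H_{ii}>1/2$ for all $i$. Independently for each $a$, we observe $\hat z_a=j$ with probability $H_{z_aj}$.

By diagonal dominance, $H$ is invertible. Let $M=\max_i\sum_j|(H^{-1})_{ji}|\ge1$, and let $C(H)$ be the Shannon capacity of $H$ in bits.

**Assumption 1 ([2]).** For a known $\lambda\in(0,1/p)$, Program TargetFair has an optimal solution $f^\star$ with $u_i(T(f^\star))\ge\lambda$ for all $i$.

Thus $T(f^\star)$ lies in the nonempty compact set
$$\mathcal T=\{T:\ \Omega(T)\ge\tau,\ \min_iu_i(T)\ge\lambda\}.$$

**Problem 1 (Fair classification over arbitrary families).** Fix the metric, $H$, $\tau$, and $\lambda$. An instance $(S,\mathcal F,\ell)$ satisfying Assumption 1 is chosen before the noise. A randomized algorithm sees the instance with $\hat z$ in place of $z$, and outputs $f\in\mathcal F$. Determine the supremum $\tau_{\rm opt}$ of all $\sigma$ for which some algorithm achieves
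$$L(f)\le L(f^\star)\quad\text{and}\quad\Omega(T(f))\ge\sigma$$
with probability tending to 1 as $N\to\infty$, uniformly over instances.

## 3 Framework and theoretical results

### 3.1 Our optimization framework

For $\alpha,\beta\ge0$, let $\alpha\parallel\beta=\alpha\beta/(\alpha+\beta)$, with $0\parallel0=0$. When $\alpha+\beta>0$,
$$(1-s)^2\alpha+s^2\beta=(\alpha\parallel\beta)+(\alpha+\beta)\Big(s-\frac{\alpha}{\alpha+\beta}\Big)^2.\tag{1}$$
So $\parallel$ is a minimum of linear functions with nonnegative coefficients. In particular, it is monotone and superadditive.

**Definition 3.1 (The threshold).** For a table $T$, let
$$\alpha_{ybij}=T_{ybi}H_{ij},\qquad\beta_{ybij}=\sum_{k\ne i}T_{y,1-b,k}H_{kj},\qquad\Phi_{ybi}(T)=\sum_{j}\big(\alpha_{ybij}\parallel\beta_{ybij}\big).$$
Let $\mathcal B(T)$ be the set of tables $T'$ such that, for all $y,b,i$,
$$T'_{y0i}+T'_{y1i}=T_{y0i}+T_{y1i},\qquad T'_{ybi}\ge T_{ybi}-\Phi_{ybi}(T).$$
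Define
$$\tau_\Phi=\min_{T\in\mathcal T}\ \min_{T'\in\mathcal B(T)}\Omega(T').$$

Observation 4.1 shows that the minimum is attained and that $\tau_\Phi\ge\lambda^2$.

Fix $\delta\in(0,1)$, and put $\varepsilon=\lambda^2\delta/(256p)$ and $R=\lceil\varepsilon^{-2}\rceil$. The algorithm maintains soft memberships $m\in[0,1]^{N\times p}$. They define the imputed array
$$T(f,m)_{ybi}=\mathbb E_a\big[\mathbf 1[y_a=y,f_a=b]\,m_{ai}\big]$$
and the program
$$\min_{f\in\mathcal F}L(f)\quad\text{s.t.}\quad\min_iu_i(T(f,m))\ge\frac{\lambda^2}{2},\qquad\Omega(T(f,m))\ge\tau_\Phi-\frac\delta2.\tag{ImpFair}$$

Let $G_{jk}=(1-\varepsilon)\mathbf 1[j=k]+\varepsilon/p$. Independently for each $a$, draw $\tilde z_a$ from row $\hat z_a$ of $G$, and set
$$\psi_{ai}=\frac{(HG)_{i\tilde z_a}\,(H^{-1})_{\hat z_ai}}{G_{\hat z_a\tilde z_a}}.$$

A *test* is a pair $(i,g)$ with $i\in[p]$ and $g\in[-1,1]^N$. It *fires* if $\mathbb E_a[g_a(\psi_{ai}-m_{ai})]>2\varepsilon$. To *update* with it, replace each $m_{ai}$ by $m_{ai}+\varepsilon g_a$, clipped to $[0,1]$.

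Let $\omega(s,r)=\min\{1,s^2/r\}$, with $\omega(s,0)=1$. We use the following tests, for all $i,j,y,b$.

- *Margin tests:* $g_a=\pm\mathbf 1[y_a=y]$.
- *Calibration tests:* $g_a=\mathbf 1[y_a=y,\tilde z_a=j]\,\omega(s,m_{ai})$, for $s\in\varepsilon\mathbb Z\cap[0,1]$.
- *Classifier tests for $f$:* $g_a=\pm\mathbf 1[y_a=y,f_a=b]$.

**Algorithm 1.** Start with $m=0$ and run at most $R$ rounds of the following.

1. If a margin or calibration test fires, update with the first such test and begin the next round.
2. Otherwise, let $f$ solve Program ImpFair, with ties broken by a fixed rule.
3. If a classifier test for $f$ fires, update with the first such test. Otherwise, return $f$.

If the program is infeasible or the rounds run out, return any member of $\mathcal F$.

### 3.2 Main theorems: Performance and optimality of Algorithm 1

**Theorem 3.2 (Performance of Algorithm 1).** For every $p$, every metric, and every instance satisfying Assumption 1, the output $f$ satisfies $L(f)\le L(f^\star)$ and $\Omega(T(f))\ge\tau_\Phi-\delta$ with probability at least
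$$1-5\exp\Big(-\frac{\varepsilon^4N}{2p^2M^2}+\frac2{\varepsilon^2}\ln\frac{5p^2}{\varepsilon}\Big).$$

**Theorem 3.3 (Optimality for binary attributes).** Let $p=2$, let $H$ have positive entries, and fix any metric and any $\delta>0$. For infinitely many $N$, there are features, labels, and a family with $|\mathcal F|\le2^{(C(H)+\delta)N}$ for which the following holds under the 0-1 loss. For every algorithm, there are attributes satisfying Assumption 1 such that, with probability at least $1-\delta$, its output has
$$\Omega(T(f))\le\tau_\Phi+\delta.$$
Consequently, $\tau_{\rm opt}=\tau_\Phi$.

**Theorem 3.4 (Explicit values).**

(a) Let $p=2$ and $H_{12}=H_{21}=\eta\in(0,1/2)$. For the statistical rate and the false positive rate,
$$\frac{\tau\lambda}{\lambda+\kappa}\le\tau_{\rm opt}\le\frac{\tau\lambda}{\lambda+(1-\sqrt{\lambda/\tau})^2\kappa}.$$
For the false discovery rate,
$$\tau\Big(\frac{\lambda}{\lambda+2\kappa}\Big)^2\le\tau_{\rm opt}\le\frac{100\lambda^2}{\kappa^2}.$$
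The two upper bounds assume $\lambda\le\min\{\tau/4,1/10\}$.

(b) Fix $p$, $\tau$, and $H$ with positive entries. As $\lambda\to0$, $\tau_{\rm opt}$ has the orders listed in Section 1.1.

**Remark 3.5 (Where the VC-dimension stops mattering).** For fixed $H$ and $\lambda$, the theorem of [2] gives fairness $\tau-o(1)$ when $t=o(N)$. The families in Theorem 3.3 have $t\le(C(H)+\delta)N$. For symmetric binary noise, $C(H)\le(1-2\eta)^2=1/M^2$. So the full price is already paid at $t\approx N/M^2$, and larger families cost nothing more.

### 3.3 Proof overview

Theorem 3.2 rests on two lemmas. Write $\zeta_{ai}=\mathbf 1[z_a=i]$, and call a test *accurate* if $|\mathbb E_a[g_a(\psi_{ai}-\zeta_{ai})]|\le\varepsilon$. An accurate test that does not fire satisfies
$$\mathbb E_a[g_a(\zeta_{ai}-m_{ai})]\le3\varepsilon.\tag{2}$$
The first lemma replaces uniform convergence. The second controls the risk.

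**Lemma 3.6 (The tests are accurate).** Let $\nu=5p^2/\varepsilon$. With probability at least $1-4\nu^Re^{-\varepsilon^4N/(2p^2M^2)}$, every test that Algorithm 1 runs is accurate, and it makes fewer than $R$ updates.

**Lemma 3.7 ($f^\star$ remains feasible).** With probability at least $1-8p^2e^{-\varepsilon^2N/2}$, the following holds for all $m$. If the margin and calibration tests at $m$ are accurate and none fires, then $f^\star$ is feasible for Program ImpFair.

All our impossibility results come from one construction. A *block* is a pair of cells $((y,b,i),(y,1-b,k))$ with $i\ne k$. To *swap* $\Delta$ in this block is to move mass $\Delta$ from $(y,b,i)$ to $(y,1-b,i)$, and mass $\Delta$ from $(y,1-b,k)$ to $(y,b,k)$.

**Lemma 3.8 (Hard instances).** Let $h=\min_{i,j}H_{ij}>0$ and $\xi>0$. Let $T\in\mathcal T$ have rational entries, and fix disjoint blocks whose cells have positive mass. For infinitely many $N$, there are features, labels, a family with $|\mathcal F|\le2^{(C(H)+\xi)N}$, and a distribution over attribute vectors with the following properties.

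1. Assumption 1 always holds under the 0-1 loss.
2. For every algorithm, with probability at least $1-\xi$, the table of its output is obtained from $T$ by swapping an amount $\Delta\ge0$ in each block, where
$$\Delta\ge\mu-\frac{\mu^2}{h(\mu+\mu')}-\xi,\qquad\mu=T_{ybi},\quad\mu'=T_{y,1-b,k}.$$
If $p=2$, then on the same event $\Delta\ge\Phi_{ybi}(T)-\xi$.

## 4 Missing proofs in Section 3.3

**Observation 4.1.**

(a) If $T'\in\mathcal B(T)$, then $u_i(T')\ge u_i(T)^2$.

(b) If nonnegative arrays $A,A'$ satisfy $\|A-A'\|_\infty\le\theta$ and $\min_iu_i(A)\ge c>0$, then $\Omega(A')\ge\Omega(A)-16\theta/c$.

*Proof.* (a) Sum over $(y,b)\in U$ and $j\in[p]$, omitting terms with $\alpha_{ybij}=0$. By Cauchy–Schwarz,
$$u_i(T')\ge\sum\frac{\alpha_{ybij}^2}{\alpha_{ybij}+\beta_{ybij}}\ge\frac{(\sum\alpha_{ybij})^2}{\sum(\alpha_{ybij}+\beta_{ybij})}\ge u_i(T)^2.$$
The last step holds because the denominator counts each cell of $T$ at most once.

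(b) Each $u_i$ and $w_i$ changes by a factor in $1\pm\rho$, where $\rho=4\theta/c$. We may assume $\rho<1/4$, and then $\big(\frac{1-\rho}{1+\rho}\big)^2\ge1-4\rho$. ∎

By (a), $\Omega(T')$ is continuous and at least $\lambda^2$ on the compact set of pairs $(T,T')$ in Definition 3.1.

### 4.1 Proof of Lemma 3.6

Condition on $\tilde z$. The variables $\hat z_a$ remain independent. If $z_a=l$ and $\tilde z_a=k$, then
$$\mathbb E[\psi_{ai}\mid\tilde z]=\sum_j\frac{H_{lj}G_{jk}}{(HG)_{lk}}\cdot\frac{(HG)_{ik}(H^{-1})_{ji}}{G_{jk}}=\frac{(HG)_{ik}}{(HG)_{lk}}\mathbf 1[l=i]=\zeta_{ai}.$$
Also $|\psi_{ai}|\le pM/\varepsilon$. By Hoeffding's inequality, a test determined by $\tilde z$ is inaccurate with probability at most $2e^{-\varepsilon^4N/(2p^2M^2)}$.

Each round has a list of at most $4p^2/\varepsilon+12p\le\nu$ tests. Given $\tilde z$, this list is determined by the positions, in the earlier lists, of the tests used for updates. So all tests that could ever be run lie in a set of size at most $\nu+\dots+\nu^R\le2\nu^R$ that depends only on $\tilde z$. A union bound proves the first claim.

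The potential $\sum_i\mathbb E_a(\zeta_{ai}-m_{ai})^2$ starts at 1. An accurate test that fires has $\mathbb E_a[g_a(\zeta_{ai}-m_{ai})]>\varepsilon$. Adding $\varepsilon g$ therefore lowers the potential by more than $2\varepsilon^2-\varepsilon^2$, and clipping cannot raise it. Hence there are fewer than $\varepsilon^{-2}\le R$ updates. ∎

### 4.2 Proof of Lemma 3.7

**Claim 4.2.** For $v,\zeta\in\{0,1\}$ and $s,r\in[0,1]$,
$$(v-\omega(s,r))(\zeta-r)\le(1-s)^2v\zeta+s^2(1-v)(1-\zeta).$$

*Proof.* If $v\ne\zeta$, the left side is at most 0. If $v=\zeta=0$, it equals $\omega(s,r)r\le s^2$. If $v=\zeta=1$, it is either 0 or
$$(1-s^2/r)(1-r)=1+s^2-r-s^2/r\le(1-s)^2,$$
by the AM–GM inequality. ∎

Let $T=T(f^\star)$, and define
$$\tilde\alpha_{ybij}=\mathbb E_a\mathbf 1[y_a=y,\ f^\star_a=b,\ z_a=i,\ \tilde z_a=j],$$
$$\tilde\beta_{ybij}=\mathbb E_a\mathbf 1[y_a=y,\ f^\star_a\ne b,\ z_a\ne i,\ \tilde z_a=j].$$
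The classifier $f^\star$ does not depend on the noise, and $(HG)_{kj}\le H_{kj}+\varepsilon/2$. By Hoeffding's inequality, all $8p^2$ bounds
$$\tilde\alpha_{ybij}\le\alpha_{ybij}+\varepsilon,\qquad\tilde\beta_{ybij}\le\beta_{ybij}+\varepsilon$$
hold with the stated probability. Assume that they do.

Fix $y,b,i,j$ and drop these subscripts from $\alpha$ and $\beta$. Choose a grid point $s$ within $\varepsilon$ of $\alpha/(\alpha+\beta)$, or any grid point if $\alpha+\beta=0$. Apply Claim 4.2 with $v=\mathbf 1[f^\star_a=b]$, $\zeta=\zeta_{ai}$, and $r=m_{ai}$, and sum over the samples with $y_a=y$ and $\tilde z_a=j$. Using (2) for the calibration test and then (1), we get
$$\mathbb E_a\big[\mathbf 1[y_a=y,f^\star_a=b,\tilde z_a=j](\zeta_{ai}-m_{ai})\big]\le(1-s)^2\tilde\alpha+s^2\tilde\beta+3\varepsilon\le(\alpha\parallel\beta)+5\varepsilon.$$

Now fix $y,i$ and put $d_b=T_{ybi}-T(f^\star,m)_{ybi}$. Summing over $j$ gives $d_b\le\Phi_{ybi}(T)+5p\varepsilon$. The margin tests give $|d_0+d_1|\le3\varepsilon$.

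Let $d$ be the point of $[-\Phi_{y0i}(T),\Phi_{y1i}(T)]$ nearest to $d_1$. Then $|d-d_1|\le(5p+3)\varepsilon$ and $|d+d_0|\le(5p+6)\varepsilon$. Setting $T'_{y1i}=T_{y1i}-d$ and $T'_{y0i}=T_{y0i}+d$ for each $y,i$ gives a table $T'\in\mathcal B(T)$ with
$$\|T'-T(f^\star,m)\|_\infty\le8p\varepsilon.$$
We have $\Omega(T')\ge\tau_\Phi$. By Observation 4.1,
$$u_i(T(f^\star,m))\ge\lambda^2-32p\varepsilon\ge\frac{\lambda^2}2,\qquad\Omega(T(f^\star,m))\ge\tau_\Phi-\frac{128p\varepsilon}{\lambda^2}=\tau_\Phi-\frac\delta2.\qquad∎$$

### 4.3 Proof of Lemma 3.8

Fix groups $i\ne k$ and a rational $\pi\in(0,1)$. We read a word $c\in\{0,1\}^n$ as an attribute vector, with group $i$ at its ones and group $k$ at its zeros. Let $P$ be the distribution on $\{0,1\}\times[p]$ given by
$$P(1,j)=\pi H_{ij},\qquad P(0,j)=(1-\pi)H_{kj}.$$
Write $P(1\mid j)$ for the conditional probability of the first coordinate, $I(\cdot)$ for mutual information in bits, and $Q_{c,\hat z}$ for the joint empirical distribution (type) of two words.

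We use the standard estimate for types [6, Chapter 2]. For a fixed $\hat z$, a uniform word $c$ of weight $\pi n$, and any attainable type $Q$,
$$\Pr[Q_{c,\hat z}=Q]=2^{-nI(Q)\pm O(\log n)},\tag{3}$$
where the implicit constant depends only on $p$.

**Claim 4.3.** Let $\xi>0$. For all large $n$ with $\pi n\in\mathbb N$, there are words $c^1,\dots,c^K$ of weight $\pi n$, with $K\le2^{(I(P)+\xi)n}$, that have the following property. Let $J$ be uniform in $[K]$, let $\hat z$ be the noisy version of $c^J$, and let $J'\in[K]$ be any randomized function of $\hat z$. With probability at least $1-\xi$,
$$\frac{\langle c^J,c^{J'}\rangle}n\le\frac{\pi^2}h+\xi,\qquad\text{and, if }p=2,\qquad\frac{\langle c^J,c^{J'}\rangle}n\le\sum_jP(1,j)P(1\mid j)+\xi.$$

*Proof.* We may assume that $\xi$ is small. Choose $\gamma\in(0,\xi)$, subject to one more condition when $p=2$. In that case, let $P_r$ have the marginals of $P$ and $P_r(1,i)=P(1,i)+r$. It exists for small $r$ because $P$ has full support. The derivative of $I(P_r)$ is the log odds ratio of $P_r$, which is positive for $r\ge0$ since $H_{ii},H_{kk}>1/2$. So we can require
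$$I(P_r)\ge I(P)+3\gamma\quad\text{whenever }r\ge\xi/3.\tag{4}$$

Draw $K=\lfloor2^{(I(P)+\gamma)n}\rfloor$ independent uniform words of weight $\pi n$, and let the rule $J'$ see them. Below, "w.h.p." means with probability $1-o(1)$, uniformly over rules. Put $Q=Q_{c^J,\hat z}$. By the law of large numbers, $Q=P+o(1)$ w.h.p.

*Step 1: Many codewords are equally plausible.* Let $\Sigma=\{c:Q_{c,\hat z}=Q\}$ and $A=\{l:c^l\in\Sigma\}$. Given $(\hat z,Q)$, the variable $|A|-1$ is binomial. By (3), its mean is at least $2^{\gamma n/2}$ when $Q=P+o(1)$. So $|A|\ge n^2$ w.h.p.

The probability of an outcome $(c^1,\dots,c^K,J,\hat z)$ depends only on $Q$. This has two consequences:

- (i) Given the code, $\hat z$, and $Q$, the index $J$ is uniform on $A$ and independent of $J'$.
- (ii) Given $(\hat z,Q,A)$, the words $c^l$ for $l\in A$ are independent and uniform on $\Sigma$.

*Step 2: The code does not help to denoise.* For $v\in\{0,1\}^n$, let
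$$e(v)=\frac1n\sum_av_a\,Q(1\mid\hat z_a).$$
For $c$ uniform on $\Sigma$, the overlap $\langle v,c\rangle$ is a sum of $p$ independent hypergeometric variables. It has mean $ne(v)$ and variance at most $n/4$. By Chebyshev's inequality, it exceeds $n(e(v)+\xi/3)$ with probability $O(1/n)$.

Apply (ii), Hoeffding's inequality, and a union bound over all $v$. If $|A|\ge n^2$, then, except with probability $2^ne^{-2n^{3/2}}$, every $v$ has such a large overlap with at most an $O(1/n)+n^{-1/4}$ fraction of the words indexed by $A$. Taking $v=c^{J'}$ and using (i), w.h.p.
$$\langle c^J,c^{J'}\rangle/n\le e(c^{J'})+\xi/3.\tag{5}$$
Since $P(1\mid j)\le\pi/h$, we have $e(c^{J'})\le\pi^2/h+o(1)$. This proves the first bound.

*Step 3: For $p=2$, no codeword fits $\hat z$ much better than the true one.* We claim that, w.h.p.,
$$Q_{c^l,\hat z}(1,i)\le P(1,i)+\xi/3\quad\text{for all }l.$$
For $l=J$ this follows from $Q=P+o(1)$. The other codewords are independent of $\hat z$. A violating type has marginals within $o(1)$ of those of $P$. By (4) and compactness, its mutual information is at least $I(P)+2\gamma$ for large $n$. By (3), a union bound over $K$ words and at most $n+1$ types gives failure probability $2^{-\gamma n+O(\log n)}$.

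Let $\theta=Q_{c^{J'},\hat z}(1,i)$. Since $0<P(1\mid i)-P(1\mid k)<1$,
$$e(c^{J'})=\theta P(1\mid i)+(\pi-\theta)P(1\mid k)+o(1)\le\sum_jP(1,j)P(1\mid j)+\frac\xi3+o(1).$$
Together with (5), this proves the second bound.

Finally, apply these estimates to the rule that, for each code, maximizes the probability of violating a bound. By averaging, some fixed code works against all rules. ∎

We now build the instance. Take a large $N$ with $NT$ integral. Create $N$ samples with distinct features, assigning $NT_{ybi}$ of them to cell $(y,b,i)$ and giving them label $y$. If the cell is in no block, its samples have attribute $i$, and every classifier predicts $b$ on them.

For each block, pool its $n=(\mu+\mu')N$ samples. Take a code from Claim 4.3 with $\pi=\mu/(\mu+\mu')$ and accuracy $\xi/(2p)$. The attributes in the pool are given by a uniform codeword, independently across blocks. A classifier in $\mathcal F$ selects one codeword per block, and predicts $b$ at its ones and $1-b$ at its zeros. The bound on $|\mathcal F|$ follows from $I(P)\le C(H)$.

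All classifiers have the same 0-1 risk, and the one that selects the true codewords has table $T$. Hence Assumption 1 holds.

Selecting $c^{J'}$ in place of $c^J$ swaps
$$\Delta=(\mu+\mu')\big(\pi-\langle c^J,c^{J'}\rangle/n\big)\ge0.$$
Observations outside a block are independent of it, so Claim 4.3 applies to each of the at most $2p$ blocks. Its first bound gives the first bound on $\Delta$. For $p=2$, its second bound gives the second, because
$$(\mu+\mu')\Big(\pi-\sum_jP(1,j)P(1\mid j)\Big)=\sum_j(\mu H_{ij})\parallel(\mu'H_{kj})=\Phi_{ybi}(T).\qquad∎$$

## 5 Proofs of the main theorems

### 5.1 Proof of Theorem 3.2

The events of Lemmas 3.6 and 3.7 hold together with the stated probability, since $8p^2\le\nu$ and $R\le2\varepsilon^{-2}$. On these events, $f^\star$ is feasible whenever Program ImpFair is solved, and some round makes no update. That round returns a classifier $f$ with $L(f)\le L(f^\star)$.

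By (2), the classifier tests give $\|T(f)-T(f,m)\|_\infty\le3\varepsilon$. Observation 4.1(b) yields
$$\Omega(T(f))\ge\tau_\Phi-\frac\delta2-\frac{96\varepsilon}{\lambda^2}\ge\tau_\Phi-\delta.\qquad∎$$

### 5.2 Proof of Theorem 3.3

**The worst table in $\mathcal B(T)$.** Give $(y,b)$ rank 2 if it lies in $U$, rank 1 if it lies outside $W$, and rank 0 otherwise. Moving mass of group $i$ to a pair of lower or equal rank cannot increase $u_i$ or decrease $w_i-u_i$. So it cannot increase $q_i$.

For each $y$, choose $b_y$ so that $(y,b_y)$ has rank at least that of $(y,1-b_y)$. Consider the two blocks $((y,b_y,1),(y,1-b_y,2))$. Let $r(T,\Delta)$ be the value of $q_1/q_2$ after swapping $\Delta_y$ in the block of each label $y$. It is nonincreasing in $\Delta_0$ and $\Delta_1$. Put
$$\Delta^T_y=\Phi_{y,b_y,1}(T)=\Phi_{y,1-b_y,2}(T).$$
Swapping $\Delta^T$ gives a member of $\mathcal B(T)$ that both minimizes $q_1$ and maximizes $q_2$. Therefore
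$$\min_{T'\in\mathcal B(T)}\frac{q_1(T')}{q_2(T')}=r(T,\Delta^T).\tag{6}$$
After renaming the groups if necessary, some $T\in\mathcal T$ has $r(T,\Delta^T)=\tau_\Phi$.

**Rational tables are dense in $\mathcal T$.** If $u_1+u_2=1$, we perturb within the cells of $U$. The only constraint is then $u_1\in[\lambda,1-\lambda]$, which is a nondegenerate interval.

Otherwise, raise each $q_i<1$ slightly to a rational $q_i'\le1$ without lowering $\Omega$, and keep $q'_i=1$ if $q_i=1$. If the mass outside $W$ is positive, lower it slightly to a rational value. With $w_i$ replaced by $u_i/q_i'$, the total mass is now strictly below 1. It stays below 1 when each $u_i$ is rounded up slightly to a rational. Split these masses among the cells in rational proportions close to those of $T$, and scale up to total mass 1. The result is a rational table in $\mathcal T$, arbitrarily close to $T$.

**Applying the construction.** By Observation 4.1(a), $r$ is continuous near $(T,\Delta^T)$. Using monotonicity, we can choose a rational $T\in\mathcal T$ and $\xi\in(0,\delta)$ such that $r(T,\Delta)\le\tau_\Phi+\delta$ for every possible swap with $\Delta_y\ge\max\{0,\Delta^T_y-\xi\}$.

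Apply Lemma 3.8 to the two blocks. A block with an empty cell has $\Delta_y^T=0$ and is left out. Since $\Omega\le q_1/q_2$, the output has fairness at most $\tau_\Phi+\delta$ with probability at least $1-\delta$. By averaging, this holds for some fixed attribute vector. ∎

### 5.3 Proof of Theorem 3.4(a)

By Theorem 3.3, (6), and the symmetry of the groups, $\tau_{\rm opt}=\min_{T\in\mathcal T}r(T,\Delta^T)$. Let
$$\varphi(\mu,\mu')=\sum_j(\mu H_{1j})\parallel(\mu'H_{2j}),\qquad V=\frac{\eta(1-\eta)}{(1-2\eta)^2},$$
so that $\kappa=1\parallel V$. For $\mu,\mu'>0$, adding the two fractions gives
$$\frac1{\varphi(\mu,\mu')}=\frac1\mu+\frac1{\mu'}+\frac1{V(\mu+\mu')}.$$
Hence, for $\mu,c>0$ and $\mu'\ge0$,
$$\frac{1-\varphi/\mu}{1+\varphi/c}=\frac1{1+(1/\mu+1/c)\Lambda},\qquad\Lambda:=\mu'\parallel\big(V(\mu+\mu')\big)\in[\kappa\mu',\ \kappa(\mu+\mu')].\tag{7}$$
Let $\rho=q_1(T)/q_2(T)\ge\tau$.

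**Statistical and false positive rates.** The swaps preserve $w_1$ and $w_2$. By superadditivity, they move at most $\varphi(u_1,w_2-u_2)$ from $u_1$ to $u_2$, with equality if all labels are 0. Moreover,
$$\Big(\frac1{u_1}+\frac1{u_2}\Big)(u_1+w_2-u_2)=(w_2+\rho w_1)\Big(\frac{q_2}{u_2}+\frac{1-q_2}{u_1}\Big)\le\frac{\max\{1,\rho\}}\lambda.$$
By (7),
$$r(T,\Delta^T)\ge\frac{\rho}{1+\max\{1,\rho\}\kappa/\lambda}\ge\frac{\tau\lambda}{\lambda+\kappa}.\tag{8}$$

For the upper bound, let $\theta=\sqrt{\lambda/\tau}\le1/2$. Take all labels to be 0, with $w_1=\theta$, $q_1=\tau\theta$, $w_2=1-\theta$, and $q_2=\theta$. This table lies in $\mathcal T$, with $u_1=\lambda$ and $w_2-u_2=(1-\theta)^2$. The bound follows from (7) and $\Lambda\ge\kappa(1-\theta)^2$.

**False discovery rate.** Here $\Delta_0^T=\varphi(u_1,T_{002})$ and $\Delta_1^T=\varphi(T_{112},T_{101})\le\varphi(w_2,T_{101})$. The first swap lowers $w_1$ and raises $w_2$. Ignoring this effect only lowers the ratio, so (7) gives
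$$r(T,\Delta^T)\ge\rho\cdot\frac{1-\Delta_0^T/u_1}{1+\Delta^T_0/u_2}\cdot\frac{1-\Delta^T_1/w_2}{1+\Delta^T_1/w_1}\ge\frac{\tau}{(1+2\kappa/\lambda)^2}.$$

For the upper bound, take $T_{011}=T_{111}=\lambda$ and
$$T_{002}=T_{012}=T_{112}=T_{101}=\theta:=(1-2\lambda)/4\ge1/5.$$
Both rates equal $1/2$, so $T\in\mathcal T$. After the swaps,
$$u_1=\lambda-\varphi(\lambda,\theta)\le\frac{\lambda^2}{\kappa\theta},\qquad w_1\ge\varphi(\theta,\theta)=2\theta\eta(1-\eta)\ge\frac{\theta\kappa}2,\qquad q_2\ge\frac12.$$
The ratio is therefore at most $4\lambda^2/(\theta\kappa)^2\le100\lambda^2/\kappa^2$. ∎

### 5.4 Proof of Theorem 3.4(b)

**Attainability.** By Theorem 3.2, it suffices to bound $\tau_\Phi$ from below. For the false discovery rate, we already have $\tau_\Phi\ge\lambda^2$.

Consider the two linear metrics. If $p=2$, superadditivity gives $\sum_j(\mu H_{1j})\parallel(\mu'H_{2j})\le\mu\parallel\mu'$ for every $H$. The right side satisfies (7) with $\Lambda=\mu'$ and $\kappa=1$. So the proof of (8), applied to both orderings of the groups, gives $\tau_\Phi\ge\tau\lambda/(1+\lambda)$.

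For general $p$, let $T\in\mathcal T$, $T'\in\mathcal B(T)$, and $\bar q=\max_iq_i(T)$. Each $w_i$ is the same in $T$ and $T'$, so Observation 4.1(a) gives $q_i(T')\ge\lambda\tau\bar q$. Since $\Phi_{y0k}(T)\le\sum_{l\ne k}T_{y1l}$, we also have $u_k(T')\le\sum_lu_l(T)\le\bar q$. As $w_k\ge\lambda/\bar q$,
$$q_k(T')\le\min\{1,\bar q^2/\lambda\}\le\bar q/\sqrt\lambda.$$
Hence $\tau_\Phi\ge\tau\lambda^{3/2}$.

**Impossibility for the linear metrics.** Let $c=\lceil4/h\rceil$, let $\lambda$ be small, and choose a rational $\theta\in[\sqrt\lambda,2\sqrt\lambda]$. All labels are 0. Each group other than group 2 has mass $\theta$, and group 2 has the rest. A fraction $c\theta$ of every group is accepted. This table lies in $\mathcal T$.

Apply Lemma 3.8 with $\xi=\theta^4$. The block $((0,1,1),(0,0,2))$ has $\mu=c\theta^2$ and $\mu'\ge1/4$. So the output has $u_1\le4c^2\theta^4/h+\xi$, and hence $q_1=O(\theta^3)$.

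- If $p=2$, use only this block. Then $q_2\ge c\theta$, so $\Omega=O(\theta^2)=O(\lambda)$.
- If $p\ge3$, also use the block $((0,0,3),(0,1,2))$, which has $\mu\le\theta$ and $\mu'\ge c\theta/2$. The output rejects mass at most $2\theta/(hc)+\xi\le\theta/2+\xi$ of group 3. So $q_3\ge1/3$ and $\Omega=O(\theta^3)=O(\lambda^{3/2})$.

**Impossibility for the false discovery rate.** Choose a rational $\theta\in[\lambda,2\lambda]$. Set $T_{01i}=T_{11i}=\theta$ for $i\ne2$, and $T_{101}=1/(2c)$. Split the remaining mass equally among $T_{002},T_{012},T_{112}$. Each of these is at least $1/4$ for small $\lambda$. All rates equal $1/2$, so $T\in\mathcal T$.

Apply Lemma 3.8 with $\xi=\theta^2$ to the blocks $((0,1,1),(0,0,2))$ and $((1,0,1),(1,1,2))$. The output has
$$u_1\le\frac{4\theta^2}h+\xi,\qquad w_1\ge\frac1{4c}-\xi,\qquad q_2\ge\frac12.$$
So $\Omega=O(\lambda^2)$. ∎

## 6 Conclusion, limitations & future work

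The VC-dimension can be removed from the guarantee of [2] at no cost in risk, but the fairness level must then drop from $\tau$. For binary attributes, it drops exactly to $\tau_\Phi$.

As in [2], our guarantees concern the given dataset, $H$ is known, and the output must belong to the family. The hard families are built from codes, and a particular family may allow more fairness. Algorithm 1 assumes exact solutions of a generally nonconvex program. Its dataset-size requirement, $\tilde O(p^8M^2\lambda^{-12}\delta^{-6})$, has not been optimized.

Two questions remain open. The first is the exact value of $\tau_{\rm opt}$ for $p\ge3$, where Step 3 of Claim 4.3 no longer applies. The second is the full curve between $\tau$ and $\tau_\Phi$ as a function of $t/N$.

## A Discussion of the denoised program

A sharper analysis of the program in [2] could not yield Theorem 3.2. That program computes vectors $\hat u(f)$ and $\hat w(f)$ from the noisy attributes, and estimates $u$ and $w$ by $(H^\top)^{-1}\hat u(f)$ and $(H^\top)^{-1}\hat w(f)$. It minimizes risk subject to each estimated $u_i$ being at least $\lambda-M\delta$ and the estimated fairness being at least $\tau-\delta$.

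Take the statistical rate, two equal groups, symmetric noise $\eta$, and $\lambda<\eta/2$. Let the features be distinct, let all labels be 0, and use the 0-1 loss. Let $\mathcal F$ consist of the all-ones classifier and every classifier that rejects all of group 1. Only the all-ones classifier has positive fairness, and it satisfies Assumption 1.

With probability tending to 1, group 2 contains $\lceil\lambda N\rceil$ flipped samples and as many unflipped ones. Consider the classifier that accepts exactly these samples. Both of its estimated values $u_i$ equal $\lceil\lambda N\rceil/N$, and its estimated fairness tends to 1. It is therefore feasible, and it has lower risk than the all-ones classifier.

So the denoised program returns a classifier of true fairness 0. On the same instance, Algorithm 1 attains fairness at least $\tau\lambda/(\lambda+\kappa)-\delta$ with high probability.
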